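# Ellipsoids About Typical Helly Centers of Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Barnes and Moretti showed that every Helly center of a convex body in $\mathbb R^n$ is the center of an inscribed ellipsoid whose expansion by $n^{3/2}$ contains the body. This order cannot be lowered for all Helly centers. We lower it for most of them, in the sense of volume, when the Minkowski asymmetry of the body is not too close to $n$.

Suppose, for instance, that the asymmetry is at most $n/2$. For a polytope with $m$ facets, the factor $O(n^{5/4}\sqrt{\log m}\,\log^2n)$ suffices at all but a fraction $m^{-\log m}$ of the Helly centers, and the exponent $5/4$ is best possible. For a general convex body, the best factor has mean $O(n^{3/2}/\sqrt{\log n})$ over the Helly centers, and this order is best possible. An example shows that some restriction on the asymmetry is necessary.

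## 1 Introduction

A point $\xi$ of a convex body $C\subset\mathbb R^n$ is useful in optimization if there is an ellipsoid $E$, centered at the origin, with

$$\xi+E\ \subset\ C\ \subset\ \xi+\rho E \tag{1}$$

for a small number $\rho$. We call the least such number the *rounding factor* $\rho(\xi)$. In 1948, John [7] proved that $\rho(\xi)\le n$ at the center of the smallest ellipsoid containing $C$.

In 2000, Barnes and Moretti [3] studied the points which divide every chord through them in a ratio between $1:n$ and $n:1$. They named these points Helly centers, or H centers, and observed that a body usually has many of them. Their Theorem 2.7 gives $\rho(\xi)\le n^{3/2}$ at every H center. Belloni and Freund [4] later proved $\rho(\xi)\le\sigma\sqrt n$ when the chord ratios at $\xi$ are at most $\sigma$. For H centers this is again $n^{3/2}$.

Better bounds are known at specially chosen points. The centers of the two ellipsoids of extremal volume are treated in [4] and by Brandenberg and König [6]. In 2026, Xiong and Freund [16] proved that a body of Minkowski asymmetry $s$ has some point with $\rho\le\sqrt{ns}$. Brandenberg, González Merino and Grundbacher [5] obtained the same factor for ellipsoids which need not be concentric. These results select the center. As far as we know, no order smaller than $n^{3/2}$ has been proved for the bulk of the H centers.

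In this paper we choose an H center $\xi$ uniformly at random in a body with $s<n$, and we put $\kappa=(n+1)/(n-s)$. For a polytope with $m$ facets we show that

$$\rho(\xi)=O\big(n^{5/4}\sqrt{\kappa\log m}\,\log^2n\big)$$

with probability at least $1-m^{-\log m}$ (Theorem 2.1). For an arbitrary body with $s<n$ we show that the mean of $\rho(\xi)$ is $O(n^{3/2}\sqrt{\kappa/\log n})$ (Theorem 2.2). If chord ratios up to $2n$ are admitted, both bounds hold with $\kappa\le3$ and with no assumption on $s$.

Finally, we give examples (Theorem 2.3). For bounded $\kappa$, they show that the second bound has the right order, and that the first is right up to logarithms when $m$ is polynomial in $n$. For polynomial $m$ they also locate, up to logarithms, the point $n-s\approx\sqrt n$ at which an improvement on $n^{3/2}$ becomes possible. Our statements differ from that of [3] in allowing exceptional centers and in using an ellipsoid other than the one of least volume. We will see that neither change can be avoided.

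## 2 Rounding a Convex Body About Its Helly Centers

Throughout, $n\ge3$. The letters $K$ and $c$ denote positive absolute constants whose values may change. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of the singular values. We will use the inequality $\|XY\|_*\le\|X\|_F\|Y\|_F$. The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite.

### 2.1 Helly Centers and Asymmetry

Let $H_\sigma$ be the set of points of $C$ at which all chord ratios are at most $\sigma$. Thus $H_n$ is the set of H centers. A point $\xi$ lies in $H_\sigma$ exactly when $\xi+(\xi-x)/\sigma\in C$ for all $x\in C$. Hence, for any system of affine inequalities $f\ge0$ defining $C$,

$$H_\sigma=\Big\{\xi\ \Big|\ f(\xi)\ge\frac{\max_Cf}{\sigma+1}\ \text{ for each $f$ of the system}\Big\}. \tag{2}$$

Let $\mathcal F$ be a defining system with $f(C)=[0,1]$ for all $f\in\mathcal F$. For a polytope we take one function for each facet. Let $a_f$ be the gradient of $f$.

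The *Minkowski asymmetry* $s$ of $C$ is the least $\sigma$ for which $H_\sigma$ is nonempty. It equals $1$ for symmetric bodies and is at most $n$, with equality only for simplices (see [5]). Until the end of Section 2.4 we fix $\sigma$ with

$$n\le\sigma\le2n,\qquad\sigma>s,$$

and put

$$H=H_\sigma,\qquad\kappa=\frac{\sigma+1}{\sigma-s},\qquad\beta=2n+1.$$

Note that $\kappa\le3$ if $\sigma=n$ and $s\le n/2$, and also if $\sigma=2n$. If $\xi_0\in H_s$, then (2) gives $(1-1/\kappa)\xi_0+C/\kappa\subset H$. Therefore

$$C\ \text{ is contained in a translate of }\ \kappa H. \tag{3}$$

For $\xi$ in the interior of $C$ let

$$Y(\xi)=\{a_f/f(\xi)\mid f\in\mathcal F\}.$$

This set spans $\mathbb R^n$. The ellipsoid $(x-\xi)^tQ(x-\xi)\le1$ lies in $C$ exactly when $bb^t\preceq Q$ for all $b\in Y(\xi)$. If $\xi\in H$, then $1\le1/f(\xi)\le\beta$, and so

$$|b^t(x-y)|\le\beta\qquad\text{for } b\in Y(\xi),\ x,y\in C. \tag{4}$$

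### 2.2 John's Position

Our statements are affinely invariant, so we may assume that the smallest ellipsoid containing $C$ is the unit ball. By John's theorem [7], there are unit vectors $z_1,\dots,z_N\in C$, with $N\le n(n+3)/2\le n^2$, and positive weights $p_\omega$ of sum $1$, such that

$$\sum_\omega p_\omega z_\omega=0,\qquad\sum_\omega p_\omega z_\omega z_\omega^t=\frac1nI. \tag{5}$$

In particular $0\in C$, so $|a_f^tz_\omega|\le1$. By (5) this gives $|a_f|\le\sqrt n$. For $\varphi\in\mathbb R^N$ we write $\bar\varphi=\sum p_\omega\varphi_\omega$.

**Lemma 2.1** *If $\varphi_\omega>0$ for all $\omega$, then the set $\{v\mid |v^tz_\omega|\le\varphi_\omega\text{ for all }\omega\}$ lies in a translate of $n\bar\varphi\,C$.*

**Proof:** By (5),

$$v+n\sum p_\omega\varphi_\omega z_\omega=n\sum p_\omega(\varphi_\omega+v^tz_\omega)z_\omega .$$

The coefficients on the right are nonnegative and have sum $n\bar\varphi$. □

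The next two lemmas produce our ellipsoids. They rest on the known dual description of factorization through Hilbert space by the norm $\|\cdot\|_*$ (see [9]). We prove what we need.

**Lemma 2.2** *Let $b_1,\dots,b_m$ span $\mathbb R^n$. The function*

$$2\operatorname{tr}\Big(\sum_iw_ib_ib_i^t\Big)^{1/2}-\sum_iw_i \tag{6}$$

*attains its maximum over $w\ge0$. At a maximizer, the matrix $S=(\sum w_ib_ib_i^t)^{1/2}$ is positive definite, and $b_i^tS^{-1}b_i\le1$ with equality whenever $w_i>0$. Hence $b_ib_i^t\preceq S$ for all $i$, and the maximum equals $\sum w_i=\operatorname{tr}S$.*

**Proof:** The first term of (6) is homogeneous of degree $1/2$, so a maximizer exists. Suppose that $S$ has rank $r<n$. Add $\epsilon\in(0,1)$ to the weight of a vector $b_i$ outside its range. The matrix $S^2+\epsilon b_ib_i^t$ dominates both $S^2$ and $\epsilon(S^2+b_ib_i^t)$. Thus the first $r$ eigenvalues do not decrease, and the next one is at least a fixed positive multiple of $\epsilon$. This increases (6) for small $\epsilon$, a contradiction.

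So $S$ is positive definite. The partial derivatives of (6) are $b_i^tS^{-1}b_i-1$, which gives the stated conditions. Finally, $\sum w_i=\sum w_ib_i^tS^{-1}b_i=\operatorname{tr}S$. □

**Lemma 2.3** *Let $\xi\in H$. If every vector of $Y(\xi)$ is within distance $d$ of a subspace $V$ of dimension at most $k$, then*

$$\rho(\xi)\le\beta\sqrt k+2d.$$

**Proof:** Put $r=\beta\sqrt k+2d$ and take a finite spanning subset $b_1,\dots,b_m$ of $Y(\xi)$. Let

$$\mathcal Q=\{Q\mid b_ib_i^t\preceq Q\text{ for all }i\},\qquad\mathcal M=\operatorname{conv}\{hh^t\mid h\in C-\xi\}.$$

Let $M\in\mathcal M$ be positive definite and put $G=M^{1/2}$. Then $\|G\|_F\le2$, and $|Gb_i|\le\beta$ by (4). Apply Lemma 2.2 to the vectors $Gb_i$. Let $X$ be the matrix with columns $(w_i/\operatorname{tr}S)^{1/2}Gb_i$. Then

$$\|X\|_*=\sqrt{\operatorname{tr}S},\qquad\|X\|_F\le\beta.$$

The $k$ largest singular values of $X$ therefore have sum at most $\beta\sqrt k$.

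If we replace each $b_i$ by its projection on $V$, we obtain a matrix of rank at most $k$. It differs from $X$ by $GX'$, where $\|X'\|_F\le d$. So the remaining singular values of $X$ have sum at most $\|GX'\|_*\le2d$. Hence $Q=G^{-1}SG^{-1}$ belongs to $\mathcal Q$ and satisfies $\operatorname{tr}QM=\operatorname{tr}S\le r^2$.

If $M$ is singular, apply this to $(1-\epsilon)M+\epsilon M_0$ with $M_0\in\mathcal M$ positive definite. We conclude that $\inf_{Q\in\mathcal Q}\operatorname{tr}QM\le r^2$ for every $M\in\mathcal M$. Both sets are convex and $\mathcal M$ is compact, so the minimax theorem [14] gives

$$\inf_{Q\in\mathcal Q}\ \max_{h\in C-\xi}h^tQh\le r^2.$$

The positive semidefinite matrices $Q$ for which this maximum is at most $r^2+1$ form a compact set. So the infimum is attained, and by the finite intersection property one $Q$ serves all of $Y(\xi)$. It defines an ellipsoid satisfying (1) with $\rho=r$. □

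### 2.3 Typical Centers of Polytopes

**Theorem 2.1** *Let $C\subset\mathbb R^n$ be a polytope with $m$ facets and Minkowski asymmetry $s$. Let $n\le\sigma\le2n$, $\sigma>s$ and $\kappa=(\sigma+1)/(\sigma-s)$. Then*

$$\rho(\xi)\le K\,n^{5/4}\sqrt{\kappa\log m}\,\log^2n$$

*for all $\xi\in H_\sigma$ outside a set of volume at most $m^{-\log m}\operatorname{vol}H_\sigma$.*

We will bound $\rho$ by means of a convex function $F$. Where $F$ is large, a map of the form $\xi\mapsto\xi+\alpha\nabla F(\xi)$ expands volume strongly. On the other hand, its image lies in a small number of translates of a slight enlargement of $H$. So $F$ is seldom large. The use of gradient maps to estimate volumes of Minkowski sums comes from [12] and [1].

In this section we write

$$\ell=\log n,\qquad\Lambda=\log m+\ell^2.$$

Since $m>n$, we have $\Lambda\le2\ell\log m$.

#### 2.3.1 A Convex Function Controls the Rounding Factor

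Let $\mathcal F=\{f_1,\dots,f_m\}$, with gradients $a_i$, and put $b_i(\xi)=a_i/f_i(\xi)$. Define $F(\xi)$ to be the maximum of (6) for these vectors. This is a trace analog of the determinant barriers of Vaidya [15] and of Lee and Sidford [10].

**Lemma 2.4** *The function $F$ is convex on the interior of $C$. Let $w$ and $S$ be given by Lemma 2.2 at $\xi$. If $F$ has a second order expansion at $\xi$, then*

$$\nabla F(\xi)=-2\sum w_ib_i(\xi),\qquad\nabla^2F(\xi)\succeq4S^2. \tag{7}$$

*Moreover, every $\xi\in H$ satisfies*

$$\operatorname{tr}S^2\le n\beta^2F(\xi),\qquad F(\xi)\le n^2\beta^2,\qquad\rho(\xi)\le3\beta^{1/2}F(\xi)^{1/4}. \tag{8}$$

**Proof:** Keep $w$ fixed, and let $X(x)$ have columns $\sqrt{w_i}\,b_i(x)$. The matrix $U=S^{-1}X(\xi)$ satisfies $UU^t=I$. Therefore

$$F(x)\ge2\|X(x)\|_*-\sum w_i\ge2\operatorname{tr}U^tX(x)-\sum w_i=\sum w_i\Big(\frac{2f_i(\xi)}{f_i(x)}-1\Big).$$

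The right side is convex in $x$ and equals $F(\xi)$ at $x=\xi$. So $F$ is a supremum of convex functions. The gradient and Hessian of the right side at $\xi$ are $-2\sum w_ib_i(\xi)$ and $4S^2$. This proves (7).

If $\xi\in H$, then $|b_i|^2\le n\beta^2$, so $\operatorname{tr}S^2=\sum w_i|b_i|^2\le n\beta^2F$. The second bound in (8) follows from $F^2=(\operatorname{tr}S)^2\le n\operatorname{tr}S^2$.

For the third, let $k=\lfloor\sqrt F/\beta\rfloor\le n$. Let $V$ be spanned by eigenvectors for the $k$ largest eigenvalues of $S$. Since $b_ib_i^t\preceq S$, the squared distance from $b_i$ to $V$ is at most $F/(k+1)\le\beta\sqrt F$. Now apply Lemma 2.3. □

#### 2.3.2 The Gradients Have a Small Covering

Let

$$\mathcal A=\{\,qa_i\mid 1\le i\le m,\ q\in\mathbb Z,\ |q|\le\beta\,\}.$$

This set has at most $4m^2$ elements, and $|b^tz_\omega|\le\beta$ for $b\in\mathcal A$. Define

$$\mathcal Y_T=\bigcup_{S\succeq0,\ \operatorname{tr}S\le T}\operatorname{conv}\{b\in\mathcal A\mid bb^t\preceq S\}.$$

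This is a finite union of polytopes. We cover it by Maurey's method of random sampling [13], combined with a Gaussian sketch of Johnson–Lindenstrauss type.

We need the empirical Bernstein inequality of Audibert, Munos and Szepesvári [2, Theorem 1]. Let $X_1,\dots,X_j$ be independent and identically distributed in an interval of length $B$. Let $\hat X$ be their average and $\hat v=\frac1j\sum(X_i-\hat X)^2$. Then, for $\eta>0$, with probability at least $1-3e^{-\eta}$,

$$|\hat X-\mathbb EX_1|\le\sqrt{2\hat v\eta/j}+3B\eta/j. \tag{9}$$

**Lemma 2.5** *There is an absolute constant $K_1\ge1$ with the following property. If $n\beta^2\le T\le2n^2\beta^2$ and $j\in\{1,\dots,n\}$, then $\mathcal Y_T$ is covered by at most $e^{K_1j\Lambda}$ translates of*

$$\frac{K_1\ell\sqrt{nT}}{j}\,C.$$

**Proof:** Put $R=\lceil4\log(4N)\rceil\le K\ell$. In each subspace $V$ spanned by at most $j$ elements of $\mathcal A$, fix a $(1/n)$-net $\mathcal N_V$ of the ball of radius $\sqrt{2RT}$. It can be chosen with at most $e^{Kj\ell}$ points.

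Let $y\in\operatorname{conv}Y$, where $Y=\{b\in\mathcal A\mid bb^t\preceq S\}$ and $\operatorname{tr}S\le T$. We describe $y$ approximately in three steps.

*Step 1.* Choose $v_1,\dots,v_j\in Y$ successively, each as far as possible from the span of its predecessors. Call these distances $d_1\ge\dots\ge d_j$. If $d_i>0$, the corresponding Gram–Schmidt unit vector $o_i$ satisfies $d_i^2=(v_i^to_i)^2\le o_i^tSo_i$. Hence $\sum d_i^2\le T$. Let $V$ be the span of the $v_i$, and let $P$ be the orthogonal projection on $V$. Then

$$|b-Pb|^2\le d_j^2\le T/j\qquad\text{for all }b\in Y. \tag{10}$$

Since $|y|\le\sqrt T$, we can choose $y'\in\mathcal N_V$ with $|Py-y'|\le1/n$.

*Step 2.* Put $t_\omega=|S^{1/2}Pz_\omega|$, so that $|(Pb)^tz_\omega|\le t_\omega$ for $b\in Y$. Let $u_r=PS^{1/2}g_r$, where $g_1,\dots,g_R$ are independent standard Gaussian vectors. The sum $\sum_r(u_r^tz_\omega)^2$ is $t_\omega^2$ times a chi-square variable with $R$ degrees of freedom. Such a variable is less than $R/4$ with probability at most $e^{-R/4}\le1/(4N)$. Also $\mathbb E\sum|u_r|^2\le RT$. So there is an outcome with

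$$\sum_r|u_r|^2\le2RT,\qquad t_\omega^2\le\frac4R\sum_r(u_r^tz_\omega)^2\quad\text{for all }\omega.$$

Choose $u_r'\in\mathcal N_V$ within $1/n$ of $u_r$, and put

$$\gamma_\omega=\beta+1+2\Big(\frac1R\sum_r(z_\omega^tu_r')^2\Big)^{1/2}.$$

By (5), the Cauchy–Schwarz inequality and $T\ge n\beta^2$, we have

$$|(b-Pb)^tz_\omega|\le\gamma_\omega\quad(b\in Y),\qquad\bar\gamma\le K\sqrt{T/n}. \tag{11}$$

*Step 3.* Draw $y_1,\dots,y_j$ independently from a distribution on $Y$ with mean $y$. Let $\hat y$ be their average, and put

$$\nu_\omega=\frac1j\sum_i\big((y_i-Py_i)^tz_\omega\big)^2.$$

By (5) and (10), $\bar\nu\le T/(jn)$. For each $\omega$, apply (9) with $\eta=\log(6N)$ to the variables $(y_i-Py_i)^tz_\omega$. We may take $B=2\gamma_\omega$, and $\hat v\le\nu_\omega$. So there is an outcome such that, for all $\omega$,

$$\big|\big(y-y'-(I-P)\hat y\big)^tz_\omega\big|\le\varphi_\omega:=\sqrt{\frac{2\nu_\omega\eta}j}+\frac{6\gamma_\omega\eta}j+\frac1n.$$

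The bounds on $\bar\nu$ and $\bar\gamma$ give $\bar\varphi\le K(\ell/j)\sqrt{T/n}$. By Lemma 2.1, $y$ lies in a translate of $K(\ell/j)\sqrt{nT}\,C$.

This translate is determined by the $2j$ elements $v_i,y_i$ of $\mathcal A$ and the $R+1$ elements $y',u_r'$ of $\mathcal N_V$. It does not otherwise depend on $y$ or $S$. The number of possibilities is at most $(4m^2)^{2j}e^{Kj\ell(R+1)}\le e^{K_1j\Lambda}$. □

#### 2.3.3 The Function F Is Seldom Large

We use the following standard fact (see [12, Section 4]). A convex function $u$ on an open convex set has a second order expansion almost everywhere. If $A$ is a measurable set of such points, then

$$\operatorname{vol}\nabla u(A)\ge\int_A\det\nabla^2u. \tag{12}$$

**Proof of Theorem 2.1:** Put

$$T_0=K_2\kappa^2n^3\Lambda^2\ell^6,$$

where $K_2$ is a sufficiently large absolute constant. By (8), the desired bound holds at each $\xi\in H$ with $F(\xi)\le T_0$. We estimate the volume of the other points, ignoring the null set where $F$ has no second order expansion.

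Such a point has $T/2<F(\xi)\le T$ for some $T\in\{2T_0,4T_0,\dots\}$. By (8), $T\le2n^2\beta^2$. Since $T_0\ge n\beta^2$, at most $1+\log_2n$ values of $T$ occur.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $S$. Their sum exceeds $T/2$, while $\sum_{k\le n}1/k\le2\ell$. So there is an index $k$ with

$$\lambda_k\ge\frac T{4\ell k}. \tag{13}$$

By (8) we have $k\lambda_k^2\le n\beta^2T$. Together with $\beta\le3n$, this gives

$$k\ge\frac T{16\ell^2n\beta^2}\ge\frac{K_2\Lambda^2}{144}. \tag{14}$$

Put $\alpha=8\ell^2k^2/T^2$. By (7) and (13),

$$\det\big(I+\alpha\nabla^2F(\xi)\big)\ge3^k. \tag{15}$$

Next, each $b_i(\xi)$ is a multiple, by a number in $[1,2]$, of $b_i'=\lfloor1/f_i(\xi)\rfloor a_i$. The vectors $-b_i'$ and $0$ belong to $\{b\in\mathcal A\mid bb^t\preceq S\}$. Since $\sum w_i=\operatorname{tr}S\le T$, it follows from (7) that

$$\nabla F(\xi)\in4T\,\mathcal Y_T. \tag{16}$$

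Now fix $T$ as above and $k\le n$ satisfying (14). Let $A$ be the measurable set of points of $H$ at which $F$ has a second order expansion and (15) and (16) hold. Put $j=\lfloor k/(4K_1\Lambda)\rfloor$. For large $K_2$, (14) gives $j\ge1$, and so $j\ge k/(8K_1\Lambda)$.

By Lemma 2.5, the image of $A$ under $\xi\mapsto\xi+\alpha\nabla F(\xi)$ is covered by at most $e^{k/4}$ translates of $H+\epsilon C$, where

$$\epsilon=4T\alpha\,\frac{K_1\ell\sqrt{nT}}j\le256K_1^2\Lambda\ell^3k\sqrt{\frac nT}\le\frac k{4\kappa n}.$$

The last inequality uses $T\ge T_0$ with $K_2$ large. By (3),

$$\operatorname{vol}(H+\epsilon C)\le(1+\kappa\epsilon)^n\operatorname{vol}H\le e^{k/4}\operatorname{vol}H.$$

Apply (12) to $u(x)=|x|^2/2+\alpha F(x)$. We obtain $3^k\operatorname{vol}A\le e^{k/2}\operatorname{vol}H$, and so

$$\operatorname{vol}A\le e^{-k/2}\operatorname{vol}H.$$

Finally, sum over $T$ and over the indices $k$ allowed by (14). The fraction of $H$ on which $F>T_0$ is at most

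$$3(1+\log_2n)\,e^{-K_2\Lambda^2/288}\le e^{-\Lambda^2}\le m^{-\log m}.$$

□

### 2.4 Typical Centers of Convex Bodies

Without a bound on the number of facets there is still a gain, though a smaller one. Let $g$ be a standard Gaussian vector. We will use Sudakov's inequality [8, Theorem 3.18]: if a bounded set $Y$ contains $k$ points at mutual distances at least $d$, then

$$\mathbb E\sup_{b\in Y}b^tg\ge cd\sqrt{\log k}.$$

**Theorem 2.2** *Let $C\subset\mathbb R^n$ be a convex body with Minkowski asymmetry $s$. Let $n\le\sigma\le2n$, $\sigma>s$ and $\kappa=(\sigma+1)/(\sigma-s)$. Then*

$$\frac1{\operatorname{vol}H_\sigma}\int_{H_\sigma}\rho(\xi)\,d\xi\le K\,n^{3/2}\sqrt{\frac\kappa{\log n}}.$$

**Proof:** Define $\psi(x)=\inf_{f\in\mathcal F}f(x)$ on $\mathbb R^n$, and put $\psi_r(x)=\mathbb E\psi(x+\sqrt r\,g)$. The function $\psi$ is concave and Lipschitz, so $\psi_r\le\psi$. For $r>0$ the function $\psi_r$ is smooth and satisfies $\partial_r\psi_r=\frac12\Delta\psi_r$.

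Since $|a_f^tz_\omega|\le1$, we have $|z_\omega^t\nabla\psi_r|\le1$ for all $\omega$. By Lemma 2.1 and (3), all values of $-\nabla\psi_r$ lie in one translate of $\kappa nH$. Let $h_H$ be the support function of $H$, and let $\nu$ be its outer unit normal. A constant vector field has no flux through $\partial H$, so the divergence theorem gives

$$-\int_H\Delta\psi_r\le\kappa n\int_{\partial H}h_H(\nu)=\kappa n^2\operatorname{vol}H.$$

Therefore the nonnegative function $D_\tau=\psi-\psi_{\tau^2}$ has mean at most $\kappa n^2\tau^2/2$ on $H$.

For $\xi\in H$ and $t>0$ put

$$W_t(\xi)=\mathbb E\sup\big(\{0\}\cup\{a_f^tg\mid f\in\mathcal F,\ f(\xi)\le t\}\big).$$

Suppose some $f\in\mathcal F$ has $f(\xi)\le t$. Then

$$\psi(\xi-\tau g)\le t-\tau\sup_{f(\xi)\le t}a_f^tg.$$

The left side has expectation $\psi(\xi)-D_\tau(\xi)\ge-D_\tau(\xi)$. Including $0$ in the supremum adds at most $\sqrt n$ to its expectation, because $|a_f|\le\sqrt n$. Hence

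$$W_t(\xi)\le\sqrt n+\frac{t+D_\tau(\xi)}\tau .$$

This also holds if there is no such $f$. With $\tau=\sqrt{t/\kappa}/n$, we find that $W_t$ has mean at most $\sqrt n+\frac32n\sqrt{\kappa t}$ on $H$.

Each value $f(\xi)$ lies in $[t/2,t]$ for some $t\in\{2/\beta,4/\beta,8/\beta,\dots\}$. Summing over these $t$ gives

$$W(\xi):=\mathbb E\sup_{b\in Y(\xi)}b^tg\le\sum_t\frac2tW_t(\xi).$$

So $W$ has mean at most $K\sqrt\kappa\,n^{3/2}$ on $H$.

Take $d=KW(\xi)/\sqrt{\log n}$ with $K$ large. By Sudakov's inequality, a maximal $d$-separated subset of $Y(\xi)$ has at most $\sqrt n$ points. Every vector of $Y(\xi)$ is within $d$ of their span. Lemma 2.3 gives

$$\rho(\xi)\le\beta n^{1/4}+\frac{KW(\xi)}{\sqrt{\log n}},$$

and we take the mean over $H$. □

### 2.5 The Bounds Are Nearly Attained

From now on $\sigma=n$, and we no longer use John's position.

**Lemma 2.6** *Let $\xi$ be an interior point of $C$. Let $f_1,\dots,f_r$ be affine functions which are nonnegative on $C$ and satisfy $f_i(\xi)\le t$. Let $h_1,\dots,h_q\in C-C$, and let $M$ be the matrix with entries $h_j^t\nabla f_i$. Then*

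$$\rho(\xi)\ge\frac{\|M\|_*}{2t\sqrt{rq}}.$$

*In particular, $\rho(\xi)\ge\sqrt r/(2t)$ if $M$ has entries $\pm1$ and its $r$ rows are orthogonal.*

**Proof:** Choose coordinates in which the ellipsoid $E$ of (1) is the unit ball. Then $|\nabla f_i|\le t$ and $|h_j|\le2\rho$. So $\|M\|_*\le(t\sqrt r)(2\rho\sqrt q)$. □

Consider the cube $[0,1]^n$ and the H center whose coordinates all equal $1/(n+1)$. Take the coordinates as the $f_i$ and all sign vectors as the $h_j$. The lemma gives $\rho\ge(n+1)\sqrt n/2$. Thus exceptional centers must be allowed.

The ellipsoid of least volume must also be given up. Let $C$ be the unit ball, and let $r=|\xi|\ge1-5/n$. For large $n$ this holds for nine tenths of the H centers. The smallest ellipsoid centered at $\xi$ and containing $C$ has a semiaxis $a$ along $\xi$ and $n-1$ equal semiaxes $b$. The choice $a^2=4n$, $b^2=n/(n-1)$ is feasible, so $ab^{n-1}\le2\sqrt{en}$. Containment requires $r^2/a^2+1/b^2\le1$, so $b^{n-1}\ge(n-1)r^2/(2a^2)$. Hence $a\ge c\sqrt n$. To fit in $C$, this ellipsoid has to be shrunk by at least $a/(1-r)\ge cn^{3/2}$.

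**Theorem 2.3** *For every sufficiently large $n$, there are polytopes in $\mathbb R^n$ of the following three kinds. In each case the bound holds on at least nine tenths of the volume of $H_n$.*

*(a) A polytope with at most $2n$ facets and $s\le\sqrt n$, for which $\rho(\xi)\ge cn^{5/4}$.*

*(b) A centrally symmetric polytope, for which $\rho(\xi)\ge cn^{3/2}/\sqrt{\log n}$.*

*(c) A polytope with at most $3n$ facets and $n-s\ge\sqrt n/\log n-2$, for which $\rho(\xi)\ge cn^{3/2}$.*

For comparison with (c), let $m$ be polynomial in $n$. Then the bound of Theorem 2.1 for H centers is $o(n^{3/2})$ as soon as $(n-s)/(\sqrt n\log^5n)\to\infty$.

In the proofs we put $\theta=1/(n+1)$.

#### 2.5.1 The Exponent 5/4 Is Best Possible

**Proof of (a):** Let $d=\lfloor\sqrt n\rfloor$. Let $C$ be the product of $d$ simplices of dimension $d$ and $n-d^2$ segments. It has $2n-d^2+d$ facets, and $s\le d$.

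By (2), a uniform H center has independent components. In each simplex its barycentric coordinates are $\theta+(1-(d+1)\theta)x_i$, where $x$ is uniform in the standard simplex. We have

$$\Pr\big(\min_ix_i>3/d^2\big)=\big(1-3(d+1)/d^2\big)^d\le e^{-3}.$$

By Markov's inequality, with probability at least $1-2e^{-3}>9/10$, at least $d/2$ of the simplices have a barycentric coordinate at most $4/d^2$. Take one such coordinate from each of these simplices. Their increments along vectors of $C-C$ realize every sign pattern. Lemma 2.6 gives $\rho\ge d^2\sqrt{d/2}/8\ge cn^{5/4}$. □

#### 2.5.2 The Logarithmic Gain Is Best Possible

**Proof of (b):** Let $L=\lceil\log n\rceil$ and $k=2\lfloor n/(2L)\rfloor$. Choose $k$ disjoint blocks of $L$ coordinates. For $x\in\mathbb R^n$, let $u(x)\in\mathbb R^k$ list the smallest value of $|x_j|$ in each block. Let $U(x)$ be the sum of these values. For points $y_1,\dots,y_{2^k}\in[0,1]^k$, to be chosen later, put

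$$\mu(x)=\min_iy_i^tu(x),\qquad\|x\|=\|x\|_1-\mu(x).$$

Then $\|x\|$ is the maximum of the linear functions $\sum\pm\alpha_jx_j$ obtained as follows. We choose $i$ and one index $j(b)$ in each block $b$. We put $\alpha_{j(b)}=1-(y_i)_b$, and $\alpha_j=1$ for all other indices.

Since $0\le\mu\le U\le\|x\|_1/L$, we have defined a norm. Let $C$ be its unit ball. It contains the coordinate vectors $\pm e_j$, and $H_n=\frac{n-1}{n+1}C$.

Fix $x$ with nonzero coordinates. For $y$ uniform in $[0,1]^k$, the distribution function $G$ of $y^tu(x)$ is log-concave by the Brunn–Minkowski inequality, and $G(U)=1$. Define $v_0(x)$ and $v_1(x)$ by $G(v_0)=2^{-k}/n$ and $G(v_1)=2^{-k}n$. Comparing the slopes of $\log G$ on $[v_0,v_1]$ and $[v_1,U]$ gives

$$v_1-v_0\le\frac{2U\log n}{\log(2^k/n)}\le\frac{4LU}k. \tag{17}$$

Let $\mathbf 1$ be the vector of ones, and let $\delta>0$ be a small absolute constant. Consider two properties of $x$, both unchanged by positive scaling.

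* (A) $\mu(x)\ge v_0(x)$.
* (B) There are $k/2$ indices $i$ with $y_i^tu(x)\le v_1(x)$, such that each of the corresponding vectors $\mathbf 1-y_i$ is at distance at least $\delta\sqrt k$ from the span of the preceding ones.

Choose the $y_i$ independently and uniformly. For fixed $x$, property (A) fails with probability at most $1/n$.

The number of indices with $y_i^tu(x)\le v_1$ is binomial with mean $n$. It is less than $k/2$ with probability at most $e^{-n/8}$. Given the set of these indices, the corresponding $y_i$ are independent and have densities at most $2^k$. The part of $[0,1]^k$ within $\delta\sqrt k$ of a subspace of dimension $k/2$ lies in a product of two $(k/2)$-dimensional balls, of radii $\sqrt k$ and $\delta\sqrt k$. Its volume is therefore at most $(K\delta)^{k/2}$. So, for small $\delta$ and large $n$, property (B) fails with probability at most $e^{-2k}$.

Let $\lambda$ be the probability measure with density $2^{-n}e^{-\|x\|_1}$. Under $\lambda$ the coordinates of $u$ are independent exponentials of rate $L$, so $\int e^{LU/2}d\lambda=2^k$. As $L\ge4$, this gives

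$$\int e^Ud\lambda\le2^k,\qquad\int_{U>4k/L}e^Ud\lambda\le(2/e)^k. \tag{18}$$

Put $Z_0=\int e^{v_0}d\lambda$, which does not depend on the $y_i$. By Markov's inequality we can fix the $y_i$ so that

$$\int_{\text{(A) fails}}e^{v_0}d\lambda\le\frac{3Z_0}n,\qquad\int_{\text{(B) fails}}e^Ud\lambda\le3e^{-k}. \tag{19}$$

Let $\pi$ be the probability measure with density proportional to $e^{-\|x\|}$. Thus $d\pi=e^\mu d\lambda/Z$, where $Z\ge1$. By (19) we also have $Z\ge(1-3/n)Z_0$. Recall that $\mu\le U$ everywhere, and that $\mu<v_0$ where (A) fails. It follows from (18) and (19) that (A), (B) and $U\le4k/L$ all hold with $\pi$-probability $1-o(1)$.

Under $\pi$, the variable $\|x\|$ has the gamma distribution of shape $n$, so $\|x\|\ge n/2$ with probability $1-o(1)$. Moreover, $x/\|x\|$ has the same law as $\xi/\|\xi\|$ for a uniform H center $\xi$. The probability that $\|\xi\|<1-5/n$ tends to $e^{-3}$. Hence at least nine tenths of the H centers satisfy (A), (B) and

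$$U(\xi)\le\frac{8k}{Ln},\qquad\|\xi\|\ge1-\frac5n.$$

Take such a $\xi$. Let $j(b)$ be an index attaining the minimum in block $b$. For each index $i$ in (B), form the linear function described above, with these $j(b)$ and with the signs of $\xi$. Let $f_i$ be $1$ minus this function. Then $f_i\ge0$ on $C$. By (A) and (17),

$$f_i(\xi)\le1-\|\xi\|+v_1-v_0\le37/n.$$

Take $h_b=-\operatorname{sign}(\xi_{j(b)})e_{j(b)}$. The matrix $M$ of Lemma 2.6 has rows $\mathbf 1-y_i$. By (B), the product of its $k/2$ singular values is at least $(\delta\sqrt k)^{k/2}$. So $\|M\|_*\ge\delta k^{3/2}/2$, and

$$\rho(\xi)\ge cn\sqrt k\ge cn^{3/2}/\sqrt{\log n}.$$

□

#### 2.5.3 A Restriction on the Asymmetry Is Necessary

**Proof of (c):** Put $q=\lfloor\sqrt n/\log n\rfloor$, $d=n-q$ and $\delta=q\theta$. Let $d_0$ be the power of $2$ in $(d/2,d]$. Identify the first $d_0$ coordinates of $\mathbb R^d$ with the elements of a group $(\mathbb Z/2)^a$. Let $\chi_1,\dots,\chi_{d_0-1}$ be its nontrivial characters, extended by zeros to vectors of $\mathbb R^d$. These vectors are orthogonal, and each has coordinate sum $0$. Define

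$$D=\Big\{(x,y)\in\mathbb R^d\times\mathbb R\ \Big|\ x\ge0,\ \ \sum x_j+\delta y\le1,\ \ |\chi_i^tx|\le y\le3\text{ for all }i\Big\},$$

and let $C=D\times[0,1]^{q-1}$. This polytope has at most $3n$ facets.

On $D$, the functions $1-\sum x_j-\delta y$ and $3-y$ have maxima $1$ and $3$. The functions $y\pm\chi_i^tx$ have maxima at most $4$. The maximum $r_j$ of $x_j$ lies in $[1/(1+\delta),1]$. It is the same for all $j\le d_0$, since translations of the group preserve $D$.

Take $x_j=1/(d+2)$ for all $j$, take $y=4/(d+2)$, and take the center of the cube. By (2) this point lies in $H_{d+1}$. Hence $n-s\ge q-1$.

Put $u_j=x_j-\theta r_j$, so that $\chi_i^tu=\chi_i^tx$. By (2), $H_n$ is the product of a cube and a subset $H'$ of the simplex

$$\Sigma=\Big\{(u,y)\ge0\ \Big|\ \sum u_j+\delta y\le\mu\Big\},\qquad\mu=1-\theta-\theta\sum r_j\in[\delta,2\delta].$$

Since $y\le2$ on $\Sigma$, the set $H'$ contains every point of $\Sigma$ with $y\ge5\theta$ and $\max_i|\chi_i^tu|\le\theta$.

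For a uniform point of $\Sigma$ we have $\Pr(y>t)=(1-\delta t/\mu)^{d+1}$ when $0\le t\le1$. So, for large $n$,

$$\Pr(y\ge5\theta)\ge e^{-6},\qquad\Pr(y>40\theta)\le e^{-10}.$$

We may write $u_j=\mu\gamma_j/(\gamma_1+\dots+\gamma_{d+2})$, with independent standard exponentials $\gamma_j$. With probability $1-o(1)$ the denominator is at least $n/2$. By Bernstein's inequality and a union bound, we then have

$$\max_i|\chi_i^tu|\le K\mu\sqrt{(\log n)/n}=o(\theta)$$

with probability $1-o(1)$. Hence $\operatorname{vol}H'\ge e^{-7}\operatorname{vol}\Sigma$. It follows that $y\le40\theta$ on a fraction at least $1-e^{-3}$ of $H'$.

At these points, each of the functions $f_i=y+\chi_i^tx$ is at most $2y\le80\theta$. Both $(e_j/2,1)$ and $(0,1)$ lie in $D$, so we may take $h_j=e_j/2$ for $j\le d_0$. Then $2M$ has entries $\pm1$ and orthogonal rows. Lemma 2.6 gives

$$\rho\ge\frac{\sqrt{d_0-1}}{320\,\theta}\ge cn^{3/2}.$$

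□

### 2.6 Typical H Centers for LP

We close with the use made of the rounding factor in [3]. Let $x^*$ minimize a linear function $v^tx$ over $C$, and let $x^1$ minimize it over the inner ellipsoid of (1). The outer inclusion gives $v^t(\xi-x^*)\le\rho\,v^t(\xi-x^1)$. Therefore

$$v^tx^1-v^tx^*\le\Big(1-\frac1\rho\Big)(v^t\xi-v^tx^*).$$

By [3], this step removes a fraction $n^{-3/2}$ of the gap at any H center. Suppose now that $C$ has polynomially many facets and $s\le n/2$. By Theorem 2.1, at all but a fraction $m^{-\log m}$ of the H centers there is an ellipsoid for which the step removes a fraction $\Omega(n^{-5/4}\log^{-5/2}n)$, for every objective. This is a geometric statement, and we make no claim about running time. For fast computation of roundings about specially chosen centers, see [11].
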